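# On the Complexity of Teaching Classes Almost Closed under XOR

Claude

*Autonomous unpublished manuscript*

Goldman and Kearns showed that a class of $m$ concepts closed under exclusive-or can be taught with about $\lg m$ examples. We ask what remains of this result when the class is only almost closed, in the sense that it has at most $Km$ distinct pairwise exclusive-ors. The hardest concept may then need $\lg m+\Theta(K)$ examples. We prove that the average concept needs only $\lg m+O(\sqrt K)$, and that this is optimal. The theorem contains both the bound of Goldman and Kearns and the $O(\sqrt m)$ bound of Kushilevitz, Linial, Rabinovich, and Saks for arbitrary classes. Its main ingredient is a single sequence of $\lg m+s\lg K$ instances that leaves at most $K^{1+(2+o(1))/\lg s}$ candidates, whatever the target. The constant 2 is also optimal.

## 1. INTRODUCTION

Most known bounds on the teaching dimension concern a particular concept class. The last theorem of Goldman and Kearns [7, Theorem 19] assumes only a closure property: if a class $C$ of $m$ concepts is closed under XOR, then each concept has a teaching sequence of length at most $\lfloor\lg(m-1)\rfloor+1$. The same paper shows that a single concept can change the teaching dimension of a class from $1$ to $m-1$. It is therefore natural to ask whether the closure has to be exact.

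In this paper we assume only that the exclusive-ors of pairs from $C$ form at most $Km$ concepts. For the hardest target, a known theorem of additive combinatorics gives the answer $\lg m+\Theta(K)$. We show that such targets are rare. The average length $\mathrm{ATD}(C)$ of an optimal teaching sequence satisfies

$$\tfrac12\lg m-O\big(\sqrt{\lg m\,\lg 2K}\big)\;\le\;\mathrm{ATD}(C)\;\le\;\lg m+O(\sqrt K).$$

The upper bound is our main result, and it is attained for all large $K$. The lower bound is attained when $K$ lies between about $\lg^2m$ and $m^{1/16}$.

The teacher behind the upper bound chooses most of the instances without looking at the target. For any fixed $\epsilon>0$, a greedy rule finds $\lg m+O(K^\epsilon)$ instances whose labels always leave $O(K)$ consistent concepts. Thus teaching, or learning, an almost closed class of any size reduces to the same task for a class of size $O(K)$. We determine the trade-off between the number of instances and the number of concepts left, including the constant in its exponent.

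Finally, we allow labels from any abelian group. For real-valued concepts the logarithmic term disappears, and the average teaching dimension is $O(\sqrt K)$ however large the class is.

## 2. ALMOST CLOSED CLASSES

Let $C$ be a nonempty class of Boolean functions on a finite instance space $X$. Throughout, $m=|C|$ and $\lg$ is the logarithm to base 2. A *teaching sequence* for $c\in C$ is a sequence of labeled instances with which no concept of $C$ other than $c$ is consistent. Let $\mathrm{TD}(c,C)$ be the least length of such a sequence, the labels being those of $c$. The *teaching dimension* and the *average teaching dimension* are

$$\mathrm{TD}(C)=\max_{c\in C}\mathrm{TD}(c,C),\qquad \mathrm{ATD}(C)=\frac1m\sum_{c\in C}\mathrm{TD}(c,C).$$

Write $C\oplus C=\{c\oplus c'\mid c,c'\in C\}$. The ratio $|C\oplus C|/|C|$ is the *doubling constant* of $C$, and we call $C$ *$K$-closed* if it is at most $K$. A class closed under XOR is 1-closed, and every class is $m$-closed.

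A set $S\subseteq X$ partitions $C$ into *cells*, two concepts lying in the same cell when they agree on $S$. Let $L(S)$ be the size of the largest cell. When $L(S)=1$, the instances of $S$ form a *universal identification sequence* in the sense of Goldman, Kearns, and Schapire [8].

All random variables take finitely many values. We write $H$ for entropy in bits, $h$ for the binary entropy function, and $\Phi(n,j)=\sum_{i\le j}\binom ni$. Constants hidden by asymptotic notation are absolute unless a parameter is said to be fixed.

Section 3 reviews earlier work. In Section 4 we construct a short instance sequence with small cells and show that it is optimal. In Section 5 we bound the average teaching dimension from both sides and extend the upper bound to other labels. Section 6 collects the results and some open problems.

## 3. RELATED WORK

Kushilevitz, Linial, Rabinovich, and Saks [11] proved that $\mathrm{ATD}(C)=O(\sqrt m)$ for every class, and used projective planes to show that this is tight. We use their argument in Lemma 6 and their example in Theorem 8. Better bounds are known for particular classes, such as threshold functions and DNF formulas [1, 3, 12].

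Sets with a small doubling constant have been studied extensively, although to our knowledge not in connection with teaching. The sharp Freiman–Ruzsa theorem of Even-Zohar [5, Theorem 2] implies that a $K$-closed class lies in an affine space over $\mathbf F_2$ of dimension at most $\lg m+2K$. The points of an affine space of dimension $d$ are determined by $d$ suitable coordinates, so

$$\mathrm{TD}(C)\le \lg m+2K. \tag{1}$$

Gowers, Green, Manners, and Tao [9] proved that a $K$-closed class is covered by $2K^{12}$ cosets of a subspace of size at most $m$. This gives $\lg m$ instances whose cells have size at most $2K^{12}$. Applying [11] inside cells of that size does not improve on (1). To obtain $\sqrt K$ in this way, the cells must have size $O(K)$.

The closest result to our Theorem 3 is due to Park [13], sharpening arXiv:2512.19884. Let $f,f'$ be independent copies of a random binary vector. Park finds a subspace of dimension $2^{O(1/\epsilon)}H(f)$ modulo which $f$ has entropy at most $(1+\epsilon)(H(f\oplus f')-H(f))$. A biased bit shows there that the factor must be at least $2^{(2-o(1))/\epsilon}$, and our Theorem 5 is a combinatorial counterpart of this example. Park's theorem controls the average logarithm of the cell size. We need to control every cell, and Observation 9 shows that the quantity $H(f\oplus f')-H(f)$ cannot yield our bound on $\mathrm{ATD}$.

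Zhelezov and Pálvölgyi [16] studied coordinate queries for sets $A\subseteq\mathbf Z^n$ with doubling constant $K$. In the form given by Green, Manners, and Tao [10, Theorem 1.5], their result is that $O(\lg K)$ adaptive queries identify the members of some subset of size $K^{-O(1)}|A|$. Corollary 14 gives size $K^{-1-\epsilon}|A|$ with nonadaptive queries.

Our method compares entropies one coordinate at a time. This idea is familiar from polar codes [2] and from Gilmer's work on union-closed families [6], and it is applied to sumsets in [10]. The proof of Lemma 1 adapts that of [10, Lemma 5.1], which treats identically distributed variables. It matters here that the second variable is arbitrary, since this lets us test the whole class against a single cell. Theorem 10 combines [9] with the polynomial method, which Samei, Semukhin, Yang, and Zilles [14] applied to teaching.

## 4. ONE INSTANCE SEQUENCE FOR ALL TARGETS

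### 4.1. *Two Entropy Inequalities*

We first show that little information is lost in a sum when one summand has small entropy.

**LEMMA 1.** *Let $\lambda\ge4$, and let $A,B$ be independent random variables in an abelian group. If $H(A)\le2^{-\lambda}$, then*

$$H(A+B)\ge(1-1/\lambda)\,(H(A)+H(B)).$$

*Proof.* Put $\delta=2^{-\lambda}$, so that $\lambda\delta\le1/\lambda$. Let $u=H(A)$, $v=H(B)$, and

$$\ell=u+v-H(A+B)=H(A\mid A+B).$$

We must show that $\ell\le(u+v)/\lambda$. Since $\ell\le u\le\delta$, we may assume that $v<\lambda\delta$. Then $u,v<\lambda\delta\le h(\delta)<1$.

A variable of entropy less than 1 has a value of probability greater than $1/2$. After translating $A$ and $B$, we may assume that this value is 0 for both. Let $\alpha=\Pr[A\ne0]$ and $\beta=\Pr[B\ne0]$. If either vanishes then $\ell=0$, so suppose both are positive. From $h(\alpha)\le u$ and $h(\beta)\le v$ we get $\alpha,\beta<\delta$. Also $u=h(\alpha)+\alpha u'$, where $u'$ is the entropy of $A$ given that $A\ne0$.

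Let $E$ be the event that $A$ and $B$ are both nonzero. Outside $E$, a zero sum forces $A=0$, and a nonzero sum leaves two possibilities for $A$. The latter case has probability $\alpha+\beta-2\alpha\beta$. Revealing first whether $E$ occurs, we obtain

$$\ell\le h(\alpha\beta)+\alpha\beta u'+\alpha+\beta-2\alpha\beta .$$

Since $h(z)\le z\lg(1/z)+2z$, this gives

$$\ell\le\alpha\Big(1+\delta\lg\frac1\alpha\Big)+\beta\Big(1+\delta\lg\frac1\beta\Big)+\delta\alpha u'.$$

For $y\ge\lambda$ we have $1+\delta y\le(1+y)/\lambda$, because this holds at $y=\lambda$ and $\delta\le1/\lambda$. Moreover $z(1+\lg(1/z))\le h(z)$ for $z\le1/2$. Hence $\ell\le(h(\alpha)+h(\beta)+\alpha u')/\lambda\le(u+v)/\lambda$. ∎

To pass to conditional entropies we use the following result, known as Mrs. Gerber's lemma. Write $p*q=p(1-q)+q(1-p)$, and let $h^{-1}$ take its values in $[0,1/2]$.

**THEOREM** (Wyner and Ziv [15]). *For each $q\in[0,1/2]$, the function $u\mapsto h(h^{-1}(u)*q)$ is convex on $[0,1]$.*

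**LEMMA 2.** *Let $\lambda\ge4$. Let $A,B$ be random bits, and suppose that the pair $(A,U)$ is independent of the pair $(B,V)$. Put $u=H(A\mid U)$, $v=H(B\mid V)$, and $w=H(A\oplus B\mid U,V)$. Then:*

(a) *$w\ge u$.*

(b) *If $u\le2^{-\lambda}$, then $w\ge(1-1/\lambda)(u+v)$.*

(c) *If $u=v>2^{-\lambda}$, then $1-u\le3\cdot2^\lambda(w-u)$.*

*Proof.* Let $p=h^{-1}(u)$ and $q=h^{-1}(v)$. Jensen's inequality, applied first over $U$ and then over $V$, gives $w\ge h(p*q)$. The right side is the entropy of the XOR of two independent bits with entropies $u$ and $v$. This proves (a), and with Lemma 1 it proves (b).

For (c), suppose first that $u\le1/16$. Lemma 1 with parameter 4 gives $w-u\ge u/2>2^{-\lambda-1}$, which suffices. If $u>1/16$, then $p>1/150$, since $h(1/150)\le(\lg150+2)/150<1/16$. We use the expansion

$$1-h(p)=\sum_{k\ge1}\frac{(1-2p)^{2k}}{2k(2k-1)\ln2}.$$

Because $1-2(p*p)=(1-2p)^2$, comparing terms yields $1-h(p*p)\le(1-2p)^2(1-u)$. Therefore $w-u\ge4p(1-p)(1-u)\ge(1-u)/48$, and $48\le3\cdot2^\lambda$. ∎

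### 4.2. *Building the Sequence*

For a class closed under XOR, the teacher of [7] may present any instance whose label is not yet determined. We present only instances whose labels are still sufficiently uncertain. Below, $f$ is a uniformly random concept of $C$.

*Build-common-sequence* $(C,\lambda)$

1. Let $S=\emptyset$.
2. While some $x\in X$ has $H(f(x)\mid f|_S)>2^{-\lambda}$, add $x$ to $S$.
3. Return $S$.

**THEOREM 3.** *Let $C$ be $K$-closed and let $\lambda\ge4$. The set returned by Build-common-sequence satisfies*

$$|S|\le\lg m+3\cdot2^\lambda\lg K\qquad\text{and}\qquad L(S)\le K^{\lambda/(\lambda-2)}.$$

*Proof.* List $X$ as $x_1,x_2,\ldots$, where $x_1,\ldots,x_k$ are the instances of $S$ in the order chosen. Let $g$ be any random concept of $C$ that is independent of $f$. Write $f_i=f(x_i)$ and $f_{<i}=(f_1,\ldots,f_{i-1})$, and likewise for $g$. Define

$$u_i=H(f_i\mid f_{<i}),\quad v_i=H(g_i\mid g_{<i}),\quad w_i=H(f_i\oplus g_i\mid f_{<i},g_{<i}).$$

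Then $\sum_iu_i=\lg m$. By the stopping rule, and because conditioning does not increase entropy, $u_i>2^{-\lambda}$ for $i\le k$ and $u_i\le2^{-\lambda}$ for $i>k$.

The pair $(f_{<i},g_{<i})$ determines $(f\oplus g)_{<i}$, so the chain rule gives $\sum_iw_i\le H(f\oplus g)\le\lg(Km)$. Thus

$$\sum_i(w_i-u_i)\le\lg K, \tag{2}$$

and by Lemma 2(a) each term is nonnegative. We apply (2) with two choices of $g$.

First let $g$ be uniform on $C$, so that $v_i=u_i$. By Lemma 2(c),

$$k=\sum_{i\le k}u_i+\sum_{i\le k}(1-u_i)\le\lg m+3\cdot2^\lambda\lg K.$$

Put $R=\sum_{i>k}u_i$, which does not depend on $g$. Lemma 2(b) gives $w_i-u_i\ge(1-2/\lambda)u_i$ for $i>k$, and so

$$R\le\frac{\lambda}{\lambda-2}\lg K. \tag{3}$$

Next let $g$ be uniform on an arbitrary cell $F$. Now $v_i=0$ for $i\le k$, so $\sum_{i>k}v_i=\lg|F|$. Summing Lemma 2(b) over $i>k$ and using (2), we get

$$(1-1/\lambda)(R+\lg|F|)-R\le\lg K .$$

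Together with (3), this gives

$$(\lambda-1)\lg|F|\le\lambda\lg K+R\le\frac{\lambda(\lambda-1)}{\lambda-2}\lg K,$$

which is the claimed bound on $|F|$. ∎

For $K=1$ we obtain a universal identification sequence of length at most $\lg m$, which recovers the theorem of Goldman and Kearns. In general the cells can be made linear in $K$.

**COROLLARY 4.** *Let $C$ be $K$-closed and let $0<\epsilon\le1$. There is a set $S$ with $|S|\le\lg m+48K^\epsilon\lg K$ and $L(S)\le2^{4/\epsilon}K$.*

*Proof.* Take $\lambda=\max(4,\epsilon\lg K)$. Then $2^\lambda\le16K^\epsilon$ and $K^{2/(\lambda-2)}\le K^{4/\lambda}\le2^{4/\epsilon}$. ∎

### 4.3. *Optimality of the Trade-off*

For $s\ge48$, Theorem 3 says that $\lg m+s\lg K$ instances leave cells of size at most $K^{1+2/(\lg s-\lg12)}$. We now show that the constant 2 cannot be lowered.

**THEOREM 5.** *For each $\gamma<2$ there is an $N$ with the following property. For all integers $s,j\ge N$ there is a class with doubling constant $K\in[s^j,s^{2j}]$ in which every set $S$ of at most $\lg m+s\lg K$ instances has*

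$$L(S)\ge K^{1+\gamma/\lg s}.$$

*Proof.* Let $b=\lceil s\lg^2s\rceil$ and $n=bj$. Let $C$ consist of the concepts on $n$ instances that have at most $j$ positive instances. Then $K=\Phi(n,2j)/\Phi(n,j)$. From $\Phi(n,j)\le(eb)^j$ and $\binom n{2j}\ge(b/2)^{2j}$ we get

$$\big(b/(4e)\big)^j\le K\le m\le(eb)^j .$$

In particular $s^j\le K\le s^{2j}$ for large $s$. For $b\ge6$ we have $\Phi(n,2j)\le2\binom n{2j}$, and hence

$$K\le\frac{2\binom n{2j}}{\binom nj}=\frac{2\binom{n-j}j}{\binom{2j}j}\le(4j+2)\,4^{-j}\binom nj .$$

Let $r=|S|\le(s+1)j\lg(eb)$ and $\theta=r/(n-j)=O(1/\lg s)$. The cell of the empty concept has at least $\binom{n-r}j\ge(1-\theta)^j\binom nj$ members. Therefore

$$\lg\frac{L(S)}K\ge j\Big(2+\lg(1-\theta)-\frac{\lg(4j+2)}j\Big).$$

The factor in parentheses tends to 2 as $\min(s,j)\to\infty$. Finally, $j\ge\lg K/\lg(eb)$, and $\lg(eb)/\lg s\to1$. ∎

Take $\gamma=1$, fix a large $j$, and let $s$ grow. Then $K^{1/(2j)}$ extra instances leave a cell of size at least $2^jK$. So the factor $K^\epsilon$ in Corollary 4 cannot be replaced by $K^{o(1)}$ if the cells are to have size $O(K)$.

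## 5. BOUNDING THE AVERAGE TEACHING DIMENSION

### 5.1. *The Upper Bound*

After presenting $S$, the teacher must single out the target within its cell. For this we use the argument of Kushilevitz *et al.* [11], which we include for completeness.

**LEMMA 6.** *Let $F$ be a class of $N$ concepts and let $t\ge2\sqrt N$. At most $2N/t$ concepts have $\mathrm{TD}(c,F)\ge t$. Consequently $\mathrm{ATD}(F)\le3\sqrt N$.*

*Proof.* Suppose that there are $r=\lfloor2N/t\rfloor+1$ such concepts. At most $r-1$ instances place them in different cells [4]: as long as two share a cell, add an instance that separates them. One of these $r$ cells has at most $N/r<t/2$ members. We can teach the chosen concept in that cell by eliminating the other members one at a time. This takes fewer than $r-1+t/2\le t$ examples in all, a contradiction.

For the average, take $t=2\sqrt N$ and note that no concept needs more than $N$ examples. Then $\mathrm{ATD}(F)\le t+2N/t=3\sqrt N$. ∎

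**THEOREM 7.** *There is an absolute constant $a$ such that every $K$-closed class satisfies*

$$\mathrm{ATD}(C)\le\lg m+a\sqrt K .$$

*Moreover, for $t\ge a\sqrt K$, the fraction of concepts with $\mathrm{TD}(c,C)\ge\lg m+t$ is at most $4/t$.*

*Proof.* Corollary 4 with $\epsilon=1/3$ gives a set $S$ with $|S|\le\lg m+a'\sqrt K$ and $L(S)\le2^{12}K$, where $a'$ is absolute. Put $a=2a'+256$. A concept $c$ in a cell $F$ has

$$\mathrm{TD}(c,C)\le|S|+\mathrm{TD}(c,F).$$

By Lemma 6 the last term averages at most $192\sqrt K$ in each cell, which proves the first claim. If $t\ge a\sqrt K$ and $\mathrm{TD}(c,C)\ge\lg m+t$, then $\mathrm{TD}(c,F)\ge t/2\ge2\sqrt{|F|}$. By Lemma 6 this holds for at most a $4/t$ fraction of each cell. ∎

With $K=m$ this is the bound of [11]. The theorem also says something about the classes that attain that bound: if $\mathrm{ATD}(C)=\Omega(\sqrt m)$, then $C$ has $\Omega(m^2)$ distinct pairwise exclusive-ors.

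We now show that both parts of Theorem 7 are tight.

**THEOREM 8.** (a) *For every $K\ge16$ there are arbitrarily large $K$-closed classes with*

$$\mathrm{ATD}(C)\ge\lg m+\sqrt K/8-\lg K.$$

(b) *For every integer $t$ with $3\le t\le K-1$ there are arbitrarily large $K$-closed classes in which at least a $1/(2t+1)$ fraction of the concepts have $\mathrm{TD}(c,C)\ge\lg m+t$.*

*Proof.* Given a class $D$, form $C=D\times\{0,1\}^d$ by adding $d$ instances that may be labeled arbitrarily. The doubling constant is unchanged, and $\lg m=d+\lg|D|$. A teaching sequence for $(c,z)$ must contain all the new instances, and it must use old instances to eliminate each $(c',z)$ with $c'\ne c$. Hence $\mathrm{TD}((c,z),C)=d+\mathrm{TD}(c,D)$.

For (a), choose a power of two $q$ with $\sqrt K/4<q\le\sqrt K/2$. Let $D$ consist of the lines and the singletons of a projective plane of order $q$. Then $|D|=2(q^2+q+1)\le K$, so $D$ is $K$-closed. A singleton lies on $q+1$ lines, and each example eliminates at most one of them. Thus $\mathrm{ATD}(C)\ge d+(q+1)/2$, while $d\ge\lg m-\lg K$.

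For (b), let $D$ consist of the empty concept and $2t$ singletons. Then $|D\oplus D|=2t^2+t+1\le(t+1)|D|$. Each extension of the empty concept needs $d+2t=\lg m+2t-\lg(2t+1)\ge\lg m+t$ examples. ∎

Part (b) also shows that the term of order $K$ in (1) is necessary.

One might instead call a class almost closed when the XOR of two random concepts usually belongs to it, or has small entropy. Neither condition is enough.

**OBSERVATION 9.** *There are arbitrarily large classes with $\mathrm{ATD}(C)=\Omega(\sqrt m/\lg^{3/2}m)$ in which independent uniform concepts $f,g$ satisfy $\Pr[f\oplus g\in C]=1-O(1/\lg m)$ and $H(f\oplus g)\le H(f)+O(1)$.*

*Proof.* Take the union of $\{0,1\}^d$ and a projective plane class $D$ of size $\Theta(2^d/d)$. Place them on disjoint sets of instances, and extend each concept by zeros. With probability $1-O(1/d)$ both $f$ and $g$ lie in the cube. Hence $H(f\oplus g)\le1+d+O(1/d)\cdot2\lg m=\lg m+O(1)$. The singletons of $D$ form an $\Omega(1/d)$ fraction of the class, and each needs $\Omega(\sqrt{2^d/d})$ examples. ∎

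### 5.2. *The Lower Bound*

The counting bound of [7, Theorem 8] has the form $\lg m/\lg|X|$, so it weakens as the instance space grows. For almost closed classes there is a bound that does not involve $X$. It relies on the following theorem.

**THEOREM** (Gowers, Green, Manners, and Tao [9]). *If $A\subseteq\mathbf F_2^n$ is nonempty and $|A+A|\le K|A|$, then $A$ is covered by at most $2K^{12}$ cosets of a subspace of size at most $|A|$.*

**THEOREM 10.** *Every $K$-closed class satisfies*

$$\mathrm{ATD}(C)\ge\tfrac12\lg m-O\big(\sqrt{\lg m\,\lg2K}\big).$$

*Proof.* We may assume $m\ge2$. Let $n=\lfloor\lg m\rfloor$, and cover $C$ by at most $2K^{12}$ affine spaces of dimension at most $n$. On one such space $W$, the label of each instance is an affine function of at most $n$ parameters.

Suppose that $c\in C\cap W$ has a teaching sequence of length at most $t$. Consistency with the sequence is expressed by a product of at most $t$ affine functions. This polynomial is 1 at $c$ and 0 on the rest of $C\cap W$. The functions so obtained for different $c$ are linearly independent, and they lie in a space of dimension at most $\Phi(n,t)$.

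Hence at most $2K^{12}\Phi(n,t)$ concepts of $C$ have $\mathrm{TD}(c,C)\le t$. For uniform $c$ and $z\ge0$, Hoeffding's inequality gives

$$\Pr[\mathrm{TD}(c,C)\le n/2-z]\le2K^{12}e^{-2z^2/n}.$$

Let $z_0=\sqrt{(n/2)\ln(2K^{12})}$. For $z\ge z_0$ the right side is at most $e^{-2(z-z_0)^2/n}$. Integrating over $z$ gives $\mathrm{ATD}(C)\ge n/2-z_0-\sqrt n$. ∎

Neither the factor $1/2$ nor the order of the error term can be improved in general.

**THEOREM 11.** *Let $n$ be even and let $2\lg(n+1)\le\lg K\le n/16$. There is a $K$-closed class with $n-\lg K\le\lg m\le n$ and*

$$\mathrm{TD}(C)\le\tfrac12\lg m-\tfrac15\sqrt{n\lg K}+1 .$$

*Proof.* Put $\kappa=\lg K$ and $r=\lfloor\sqrt{n\kappa/8}\rfloor$. Let $C$ consist of the concepts on $n$ instances with exactly $n/2-r$ positive instances. Since $\binom n{pn}\ge2^{nh(p)}/(n+1)$ and $1-h(p)\le(1-2p)^2$,

$$\lg m\ge n-4r^2/n-\lg(n+1)\ge n-\kappa .$$

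Thus $|C\oplus C|\le2^n\le Km$. Each concept is taught by its positive instances, so $\mathrm{TD}(C)\le n/2-r\le\frac12\lg m+\kappa/2-r$. The claim follows from $\kappa/2\le\frac18\sqrt{n\kappa}$ and $8^{-1/2}-\frac18>\frac15$. ∎

### 5.3. *Labels in an Abelian Group*

Now let the concepts take values in a nontrivial abelian group $\Gamma$, and call $C$ $K$-closed if $|C+C|\le K|C|$. Let $\rho$ be the least order of a nonzero element of $\Gamma$. If $\Gamma$ is torsion-free, then $\rho=\infty$ and we read $1/\lg\rho$ as 0.

Only Lemma 2 needs to be replaced. For independent $A,B$, the *entropic Ruzsa distance* is

$$d(A,B)=H(A-B)-\tfrac12H(A)-\tfrac12H(B).$$

Since $H(A-B)\ge\max(H(A),H(B))$, we have $|H(A)-H(B)|\le2d(A,B)$.

**THEOREM** (Green, Manners, and Tao [10, Proposition 1.3]). *There is an absolute constant $\epsilon_0>0$ such that, whenever $d(A,B)\le\epsilon_0$, some finite subgroup $G$ of $\Gamma$ satisfies $d(A,U_G)\le12\,d(A,B)$, where $U_G$ is uniform on $G$.*

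**LEMMA 12.** *Let $\lambda\ge4$ and $\delta=2^{-\lambda-1}/(\lambda(\lambda+1))$. Let $A,B$ take values in $\Gamma$, and suppose that $(A,U)$ is independent of $(B,V)$. Put $u=H(A\mid U)$, $v=H(B\mid V)$, and $w=H(A+B\mid U,V)$. Then:*

(a) *$w\ge u$.*

(b) *If $u\le\delta$, then $w\ge(1-1/\lambda)(u+v)$.*

(c) *If $u=v>\delta$, then $1-u/\lg\rho\le\max(26,1/\epsilon_0)\,(w-u)/\delta$.*

*Proof.* Let $A_y$ be $A$ conditioned on $U=y$, and let $B_z$ be $B$ conditioned on $V=z$. We average over independent $y$ and $z$, distributed as $U$ and $V$. Part (a) follows from $H(A_y+B_z)\ge H(A_y)$.

For (b), note that $u+v-w$ is the average of $H(A_y)+H(B_z)-H(A_y+B_z)$. When $H(A_y)\le2^{-\lambda-1}$, Lemma 1 bounds this quantity by $(H(A_y)+H(B_z))/(\lambda+1)$. By Markov's inequality the other values of $y$ have probability at most $1/(\lambda(\lambda+1))$, and for them the quantity is at most $H(B_z)$. Hence

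$$u+v-w\le\frac{u+v}{\lambda+1}+\frac v{\lambda(\lambda+1)}\le\frac{u+v}\lambda .$$

For (c), let $\eta=w-u$, which is the average of $d(A_y,-B_z)$. We may assume that $\eta<\min(\epsilon_0,\delta/26)$, since otherwise the right side of (c) is at least 1. Fix $y$ for which the average over $z$ is at most $\eta$. Then $|H(A_y)-u|\le2\eta$, and some $z$ has $d(A_y,-B_z)\le\eta$. The theorem above gives a finite subgroup $G$ with $\big|H(A_y)-\lg|G|\big|\le24\eta$. Therefore

$$\big|u-\lg|G|\big|\le26\eta<\delta<u .$$

So $G$ is nontrivial, $\rho\le|G|$, and $u\ge\lg\rho-26\eta$. As $\lg\rho\ge1$, we conclude that $1-u/\lg\rho\le26\eta$. ∎

**THEOREM 13.** *Let $C$ be a $K$-closed class with labels in $\Gamma$. For every $\lambda\ge4$ there is a set $S$ with*

$$|S|\le\frac{\lg m}{\lg\rho}+O(\lambda^22^\lambda\lg K)\qquad\text{and}\qquad L(S)\le K^{\lambda/(\lambda-2)} .$$

*Moreover $\mathrm{ATD}(C)\le\lg m/\lg\rho+O(\sqrt K)$, and the term $\sqrt K$ is optimal for every $\Gamma$.*

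*Proof.* Run Build-common-sequence with the threshold $\delta$ of Lemma 12, and repeat the proof of Theorem 3 with Lemma 12 in place of Lemma 2. The bound on $L(S)$ used only parts (a) and (b), so it is unchanged. By part (c) and (2),

$$k=\sum_{i\le k}\frac{u_i}{\lg\rho}+\sum_{i\le k}\Big(1-\frac{u_i}{\lg\rho}\Big)\le\frac{\lg m}{\lg\rho}+O\Big(\frac{\lg K}\delta\Big).$$

Taking $\lambda=\max(4,\frac13\lg K)$ makes the last term $O(\sqrt K)$ and gives $L(S)\le2^{12}K$. Lemma 6 holds for any set of labels, so the bound on $\mathrm{ATD}$ follows as in Theorem 7.

For optimality, use the class $D$ of Theorem 8(a), with the label 1 replaced by a nonzero element of $\Gamma$. It is still $K$-closed because $|D|\le K$. If $\rho$ is finite, take its product with $G^d$, where $G$ is a subgroup of order $\rho$. ∎

In particular, every $K$-closed class of real-valued functions has average teaching dimension $O(\sqrt K)$. Taking $\Gamma=\mathbf Z$ and $\lambda=2+2/\epsilon$ gives the following.

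**COROLLARY 14.** *Let $0<\epsilon\le1$, and let $A\subseteq\mathbf Z^n$ be a finite nonempty set with $|A+A|\le K|A|$. There is a set of at most $2^{O(1/\epsilon)}\lg K$ coordinates such that the projection onto them is at most $K^{1+\epsilon}$-to-one on $A$. In particular, it is injective on a subset of size at least $K^{-1-\epsilon}|A|$.*

The exponent cannot be brought below 1. The $n$ unit vectors have doubling constant $(n+1)/2$, and any $r$ coordinates leave $n-r$ of them in one cell.

## 6. CONCLUSIONS AND OPEN PROBLEMS

The logarithmic bound for classes closed under XOR survives approximate closure, at an additive cost of order $K$ for the hardest concept and of order $\sqrt K$ on average. Table I lists the extremal values for Boolean classes.

**TABLE I**

**Extremal Values over $K$-Closed Classes of $m$ Concepts, for Large $K$**

| Quantity | Value | Source |
|---|---|---|
| Largest cell left by the best $\lg m+s\lg K$ instances, as $s$ and $\lg K/\lg s$ grow | $K^{1+(2+o(1))/\lg s}$ | Theorems 3, 5 |
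| Largest $\mathrm{ATD}$ | $\lg m+\Theta(\sqrt K)$ | Theorems 7, 8 |
| Largest fraction needing $\lg m+t$ examples, for $a\sqrt K\le t\le K-1$ | $\Theta(1/t)$ | Theorems 7, 8 |
| Largest $\mathrm{TD}$ | $\lg m+\Theta(K)$ | [5], Theorem 8 |
| Smallest $\mathrm{ATD}$, in the range of Theorem 11 | $\frac12\lg m-\Theta(\sqrt{\lg m\lg K})$ | Theorems 10, 11 |

Two questions remain. First, we have shown Theorem 10 to be tight only when $K$ grows with $m$. For fixed $K$, must $\mathrm{ATD}(C)$ be $(1-o(1))\lg m$? Second, our proofs use the fact that a sum and one summand determine the other summand. Does a bound of the form $O(\lg m+\sqrt K)$ hold for classes that are almost closed under both AND and OR?

## REFERENCES

1. M. Anthony, G. Brightwell, and J. Shawe-Taylor, On specifying Boolean functions by labelled examples, *Discrete Appl. Math.* **61** (1995), 1–25.
2. E. Arıkan, Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels, *IEEE Trans. Inform. Theory* **55** (2009), 3051–3073.
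3. F. J. Balbach, Measuring teachability using variants of the teaching dimension, *Theoret. Comput. Sci.* **397** (2008), 94–113.
4. J. A. Bondy, Induced subsets, *J. Combin. Theory Ser. B* **12** (1972), 201–202.
5. C. Even-Zohar, On sums of generating sets in $\mathbf Z_2^n$, *Combin. Probab. Comput.* **21** (2012); arXiv:1108.4902.
6. J. Gilmer, A constant lower bound for the union-closed sets conjecture, arXiv:2211.09055, 2022.
7. S. A. Goldman and M. J. Kearns, On the complexity of teaching, *J. Comput. System Sci.* **50** (1995), 20–31.
8. S. A. Goldman, M. J. Kearns, and R. E. Schapire, Exact identification of read-once formulas using fixed points of amplification functions, *SIAM J. Comput.* **22** (1993), 705–726.
9. W. T. Gowers, B. Green, F. Manners, and T. Tao, On a conjecture of Marton, *Ann. of Math.* **201** (2025), 515–549.
10. B. Green, F. Manners, and T. Tao, Sumsets and entropy revisited, *Random Structures Algorithms* **66** (2025); arXiv:2306.13403.
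11. E. Kushilevitz, N. Linial, Y. Rabinovich, and M. Saks, Witness sets for families of binary vectors, *J. Combin. Theory Ser. A* **73** (1996), 376–380.
12. H. K. Lee, R. A. Servedio, and A. Wan, DNF are teachable in the average case, *Mach. Learning* **69** (2007), 79–96.
13. J. Park, Dimension-free exponential entropy quotients over $\mathbf F_2$, arXiv:2610.38525, 2026.
14. R. Samei, P. Semukhin, B. Yang, and S. Zilles, Algebraic methods proving Sauer's bound for teaching complexity, *Theoret. Comput. Sci.* **558** (2014), 35–50.
15. A. D. Wyner and J. Ziv, A theorem on the entropy of certain binary sequences and applications: Part I, *IEEE Trans. Inform. Theory* **19** (1973), 769–772.
16. D. Zhelezov and D. Pálvölgyi, Query complexity and the polynomial Freiman–Ruzsa conjecture, *Adv. Math.* **392** (2021); arXiv:2003.04648.
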